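\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\title{Sharp thresholds for gradient-free posterior sampling in large samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal-scaling theory finds the best tuning of a given algorithm. We ask what the best gradient-free algorithm achieves when it is supplied with the posterior mode and the Fisher information. The cost of one draw is the number of directions in which the posterior is examined; random-walk Metropolis uses one per iteration. Assume a Bernstein--von Mises theorem with the observed information, together with conditions of concentration and rotational invariance. We prove that the best total-variation error over all adaptive samplers drops from $1$ to $0$ at $s^2/4$ directions, where $s$ is the standardized Frobenius distance between observed and expected information. The conditions hold for flat-prior logistic regression with $n$ observations and $d$ Gaussian covariates if $d^{3/2}(\log d)^{1/2}\ll n\ll d^2$. For flat-prior linear regression with Gaussian covariates we find an infinite sequence of phases. The threshold is $c_Jd^2/n$ when $d^{1+1/(J+1)}\ll n\ll d^{1+1/J}$, with explicit constants $c_J=\frac14,\frac13,\frac49,\frac12,\dots$ increasing to $1$. In these phases, counting single likelihood evaluations gives the same order, and the threshold $d^2/(2n)$ when $J=1$. In that model, random-walk Metropolis started at the mode needs at least order $d$ iterations, however it is tuned.
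\end{abstract}

\section{Introduction}

\subsection{Gradient-free samplers}

Suppose that a draw is wanted from the posterior of $\theta\in\R^d$ given $n$ observations, and that the likelihood can be evaluated but its gradient is unavailable. The usual tool is random-walk Metropolis (RWM). Schmon and Gagnon (2022) recommend shaping its proposal with the inverse Fisher information at an estimator $\hat\theta_n$. They show, for fixed $d$ and $n\to\infty$, that the chain then behaves as it would on a standard Gaussian target, and they tabulate the best step sizes.

The same two inputs can be given to many other methods, such as Crank--Nicolson and multiple-try Metropolis, hit-and-run, and elliptical slice sampling. These methods share a feature with RWM. At any time they have examined the posterior only on the span of finitely many vectors, and each proposal adds one vector to the list. In a regression model, adding a vector means multiplying it by the design matrix, which is the expensive operation.

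\subsection{From optimal scaling to optimal algorithms}

Starting with Roberts, Gelman and Gilks (1997), the optimal-scaling literature has computed exact asymptotic constants for fixed families of algorithms; see Yang, Roberts and Rosenthal (2020) for general targets. Complexity bounds for RWM are given by Belloni and Chernozhukov (2009) in large samples, and by Andrieu et al.\ (2024) under strong log-concavity. These results do not say how far a well-tuned RWM is from the best gradient-free method with the same inputs.

Query complexity does compare all algorithms. With gradients, much is known; see Chewi et al.\ (2023), Dogariu (2026) and OpenAI (2026). Without gradients, the closest result is due to Gopi, Lee and Liu (2022). For a standard Gaussian perturbed by a convex $L$-Lipschitz potential, they show that $L^2$ evaluations suffice, and are needed in the worst case when $L^2$ is below $d$, both up to logarithmic factors. A regular posterior is locally a non-convex perturbation with $L$ of order $d/\sqrt n$, so their work suggests the scale $d^2/n$. It does not give a lower bound for a statistical model, or a sharp threshold. Gradient-free samplers that use several directions at once are studied by Pozza and Zanella (2026).

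The scale $d^2/n$ is also where the Laplace approximation breaks down. Katsevich and Katsevich (2026) go beyond it when $d^{J+1}/n^J\to0$, using the full derivative tensors at the mode up to order $2J+1$. The same ratios separate the phases found below, although our samplers never see even the full Hessian.

\subsection{Contributions}

We compute exact constants, as in optimal scaling, with the optimization taken over all adaptive randomized gradient-free samplers. The main results are the following.

\begin{itemize}
\item[(i)] Under three large-sample assumptions, the number of directions needed for one draw has a sharp threshold, determined by the discrepancy between observed and expected information (Section~\ref{sec:main}). We verify the assumptions for logistic regression with Gaussian covariates when $d^{3/2}(\log d)^{1/2}\ll n\ll d^2$ (Section~\ref{sec:logistic}).
\item[(ii)] For linear regression with Gaussian covariates, we find the threshold throughout $d\ll n\ll d^2$, apart from the critical scales $n\asymp d^{1+1/J}$, at each of which the constant jumps. For $n\gg d^{3/2}$ we also find the threshold for single evaluations (Section~\ref{sec:main}).
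\item[(iii)] We construct samplers that attain these thresholds. In the linear model, a simpler sampler with no step size is asymptotically within a factor $4$ of the optimal number of directions, whereas RWM started at the mode loses at least a factor of order $n/d$ (Section~\ref{sec:samplers}).
\end{itemize}

\subsection{Notation and framework}

Limits are taken as $n\to\infty$ with $d=d_n$, and $a\ll b$ means $a/b\to0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and often omit the index $n$.

Let $\hat\theta_n$ be the posterior mode, $\I(\theta)$ the Fisher information of one observation, and $M_n=\I(\hat\theta_n)^{-1/2}$. We use the coordinates $z$ defined by $\theta=\hat\theta_n+M_nz/\sqrt n$. In these coordinates the posterior is $\pi_n\propto e^{-U_n}$, where $U_n$ is assumed to be $C^2$, so that $\nabla U_n(0)=0$. The matrix
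\[
A_n:=\nabla^2U_n(0)-I
\]
is the standardized difference between observed and expected information.

A \emph{sampler} is a measurable procedure that receives $\hat\theta_n$ and an independent random seed, queries $U_n$, and returns any point $Z\in\R^d$. We consider two costs.
\begin{itemize}
\item It uses \emph{$N$ directions} if it chooses $v_1,\dots,v_N$ in turn, and after choosing $v_j$ is told the whole restriction of $U_n$ to $\spn(v_1,\dots,v_j)$.
\item It uses \emph{$N$ evaluations} if it is told only the real number $U_n(v_j)$.
\end{itemize}
Each choice may depend on all earlier answers. A sampler with $N$ evaluations is in particular a sampler with $N$ directions. Its error is
\[
\err_n:=\E\,\big\|\mathrm{Law}(Z\mid\text{data})-\pi_n\big\|_{\TV}\in[0,1].
\]
For either cost, we call $N_n^*$ the \emph{threshold} if two statements hold for every $\varepsilon\in(0,1)$. Every sequence of samplers of cost at most $(1-\varepsilon)N_n^*$ has $\err_n\to1$, and some sequence of cost at most $(1+\varepsilon)N_n^*$ has $\err_n\to0$.

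\section{Large-sample thresholds}\label{sec:main}

Our first theorem rests on three assumptions. The first says that the posterior is close to a Gaussian built from the observed information. A known correction of the centre is allowed.

\begin{assumption}[Bernstein--von Mises theorem with observed information]\label{a:bvm}
There is a vector $b_n$, depending on the data only through $\hat\theta_n$, such that $\|\pi_n-\N(b_n,(I+A_n)^{-1})\|_{\TV}\to0$ in probability.
\end{assumption}

The sampler does not know $A_n$, and reading it off would take $d$ directions. The second assumption describes a regime in which $A_n$ is small in each direction but too large overall to be ignored.

\begin{assumption}[Information discrepancy]\label{a:disc}
There are numbers $s_n\to\infty$ such that, in probability,
\[
\|A_n\|_F-s_n\to0,\qquad s_n\|A_n\|\to0,\qquad \frac{\tr A_n}{s_n\sqrt d}\to0 .
\]
\end{assumption}

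In our regression examples $s_n$ is of order $d/\sqrt n$ and $\|A_n\|$ is of order $\sqrt{d/n}$, so this is the regime $d^{3/2}\ll n\ll d^2$.

The last assumption says that, apart from a few known directions, the model favours none.

\begin{assumption}[Invariance]\label{a:inv}
There is a subspace $\K_n\ni b_n$ of bounded dimension, depending on the data only through $\hat\theta_n$, with the following property. Given $\hat\theta_n$, the function $U_n\circ O$ has the same law as $U_n$ for every orthogonal map $O$ that fixes $\K_n$ pointwise.
\end{assumption}

\begin{theorem}\label{t:general}
Under Assumptions \ref{a:bvm}, \ref{a:disc} and \ref{a:inv}:
\begin{itemize}
\item[(i)] the threshold for directions is $s_n^2/4$;
\item[(ii)] for each $\varepsilon>0$, there are samplers with at most $(1+\varepsilon)s_n^2/2$ evaluations and $\err_n\to0$.
\end{itemize}
Assumption \ref{a:inv} is used only for the lower bound.
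\end{theorem}

The proof also gives the lower bound without Assumption~\ref{a:inv} for samplers whose directions are independent standard Gaussian vectors and whose output lies in the span of these and $b_n$. Fisher-preconditioned RWM started at the mode is of this kind.

One might expect $s_n^2/4$ to remain the threshold whenever $\|A_n\|\to0$. This is false, even for Gaussian posteriors. Consider the linear model
\begin{equation}\label{e:linear}
y=X\theta_0+\text{standard Gaussian noise},
\end{equation}
where $X$ is an $n\times d$ matrix of independent standard Gaussian entries, independent of the noise, and the prior is flat. Then $\I=I$ and $\pi_n=\N(0,W^{-1})$ with $W=X^TX/n$. Define
\begin{equation}\label{e:cJ}
c_J:=\Big(\frac{J+1}{J+3}\Big)^2\quad\text{for odd }J,\qquad c_J:=\frac{J}{J+4}\quad\text{for even }J.
\end{equation}

\begin{theorem}\label{t:linear}
In the model \eqref{e:linear}, let $d\ll n\ll d^2$.
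\begin{itemize}
\item[(i)] If $d^{1+1/(J+1)}\ll n\ll d^{1+1/J}$ for a fixed integer $J\ge1$, the threshold for directions is $c_Jd^2/n$. Moreover, $\err_n\to0$ can be achieved with $C_Jd^2/n$ evaluations, where $C_J$ depends only on $J$.
\item[(ii)] If $\log n/\log d\to1$, the threshold for directions is $d^2/n$.
\item[(iii)] If $n\gg d^{3/2}$, the threshold for evaluations is $d^2/(2n)$.
\end{itemize}
\end{theorem}

Table~\ref{tab} lists the first phases. All proofs are in Appendix~\ref{sec:proofs}.

\begin{table}[ht]
\centering
\caption{Threshold for directions in the linear model with $n=d^{a}$, in units of $d^2/n$}\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
Range of $a$ & $(\frac32,2)$ & $(\frac43,\frac32)$ & $(\frac54,\frac43)$ & $(\frac65,\frac54)$ & $(\frac76,\frac65)$ & $(\frac87,\frac76)$ & $a\downarrow1$\\
\midrule
Threshold & $1/4$ & $1/3$ & $4/9$ & $1/2$ & $9/16$ & $3/5$ & $1$\\
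\bottomrule
\end{tabular}
\end{table}

\section{Optimal samplers and analysis of the thresholds}\label{sec:samplers}

Section~\ref{sec:construct} constructs the samplers, Section~\ref{sec:phases} explains the constants $c_J$, and Section~\ref{sec:connection} compares the thresholds with the cost of familiar methods.

\subsection{Construction of the samplers}\label{sec:construct}

A product $Ag$ cannot be computed from $o(d)$ directions, but a noisy version of it can be simulated. The noise is harmless, since it supplies the randomness of the draw. Fix a non-zero strictly lower triangular $L\times L$ matrix $T$, and consider
\begin{equation}\label{e:chain}
g_l=\xi_l-\sum_{m<l}T_{lm}Ag_m,\qquad l=1,\dots,L,
\end{equation}
with independent $\xi_l\sim\N(0,I_d)$. For $\alpha\in\R^L$, diagonalizing $A$ shows that
\begin{equation}\label{e:q}
\sum_l\alpha_lg_l\sim\N(0,q(A)),\qquad q(a):=\big|(I+aT^T)^{-1}\alpha\big|^2 .
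\end{equation}
Here $q$ is a polynomial, because $T$ is nilpotent.

\begin{proposition}[Simulation]\label{p:sim}
Let $s\to\infty$, and suppose that $\|A\|\to0$ and $\|A\|_F/s\to1$ in probability. Suppose that, for each $j\ge2$, the sampler has a number $m_j$ with $\tr A^j-m_j=o_P(s)$. Fix $T$, a unit vector $\alpha$ and $\varepsilon>0$. Then $\N(0,q(A))$ can be sampled with expected total-variation error $o(1)$ using either
\[
\text{(a) at most }(1+\varepsilon)\|T\|^2s^2\text{ directions,}\qquad\text{or}\qquad
\text{(b) at most }(1+\varepsilon)\|T\|_F^2s^2\text{ evaluations.}
\]
\end{proposition}

The operator norm appears in (a) because all $L$ stages reuse one random subspace. It remains to choose $T$ and $\alpha$ so that
\begin{equation}\label{e:order}
q(a)=(1+a)^{-1}+O(a^{J+1})\qquad(a\to0).
\end{equation}
For $J=1$ this means $|\alpha|=1$ and $2\alpha^TT\alpha=1$. With $\alpha=L^{-1/2}(1,\dots,1)$, two solutions are
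\begin{align}
T_{lm}&=\frac{L}{2(L-1)}\,\mathbf 1\{m=l-1\}, &\|T\|^2&\to\tfrac14\quad(L\to\infty),\label{e:T1}\\
T_{lm}&=\frac1{L-1}\,\mathbf 1\{m<l\}, &\|T\|_F^2&\to\tfrac12\quad(L\to\infty).\label{e:T2}
\end{align}
The second is a discrete first-order version of the drift of F\"ollmer (1985).

There is also a simpler sampler, which needs neither $T$ nor the numbers $m_j$. It replaces the random ellipse of Murray, Adams and MacKay (2010) with a random ellipsoid of higher dimension.

\begin{proposition}[One random ellipsoid]\label{p:ellipsoid}
Draw a $d\times N$ standard Gaussian matrix $G$. Draw $a$ from the unit sphere of $\R^N$ with density proportional to $\exp\{|Ga|^2/2-U_n(Ga)\}$, and return $Z=Ga$. In the model \eqref{e:linear}, if $d\ll n\ll d^2$ and $Nn/d^2\to c\in(1,\infty)$, then $\err_n\to0$.
\end{proposition}

\subsection{Analysis of the phases}\label{sec:phases}

Let $\sigma$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials $Q_j$ satisfy $\sum_jQ_j(y)x^j=(1-xy+x^2)^{-1}$. For $\beta>0$, define a linear functional on polynomials by $\cL_\beta(Q_j)=\beta^j$.

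\begin{proposition}[A moment problem]\label{p:moment}
Let $J\ge1$.
\begin{itemize}
\item[(i)] If $\beta^{-2}>c_J$, there are $T$ and $\alpha$ satisfying \eqref{e:order} with $\|T\|\le1/\beta$.
\item[(ii)] If $\beta^{-2}<c_J$, there is a polynomial $P$ of degree at most $J$, non-negative on $[-2,2]$, with $\cL_\beta(P)<0$.
\end{itemize}
\end{proposition}

Part (i) gives the upper bounds, and part (ii) gives the lower bounds as follows. Put $\beta=d/\sqrt{nN}$. On the subspace explored by a sampler, the rescaled matrix $-A$ has its spectrum asymptotically in $[-2,2]$. The spectral measure of the output is confined to this interval. On a random subspace through a true posterior draw, the corresponding measure has limiting moments $\cL_\beta$. For $\beta>1$ it has an atom outside $[-2,2]$, as in the transition of Baik, Ben Arous and P\'ech\'e (2005).

A test of the output sees the data but not the subspace. Lemma~\ref{l:recover} shows that it can still recover the first $J$ moments of the spectral measure when $n\ll d^{1+1/J}$. A successful sampler must therefore reproduce $J$ moments of $\cL_\beta$ with a measure on $[-2,2]$. Each time another moment becomes visible, the threshold jumps.

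\subsection{Connection to random-walk Metropolis and importance sampling}\label{sec:connection}

An iteration of RWM with any symmetric proposal increases the expectation of $U_n$ by at most $\sup_{t\ge0}te^{-t}=1/e$. In the model \eqref{e:linear}, $2\{U_n-U_n(0)\}$ is $\chi^2_d$ under the posterior. By Markov's inequality, RWM started at the mode has $\err_n\to1$ after $o(d)$ iterations. A larger sample thus makes the sampling problem easier in a way that RWM does not exploit.

Under Assumption~\ref{a:disc}, the squared Wasserstein distance and the Kullback--Leibler divergence between $\N(0,(I+A)^{-1})$ and $\N(0,I)$ are both $(1+o_P(1))s^2/4$. So the threshold of Theorem~\ref{t:general} equals this divergence, and that of Theorem~\ref{t:linear}(iii) is twice as large. Importance sampling needs a number of draws roughly exponential in the divergence (Chatterjee and Diaconis, 2018). In dimension one, the limiting variance of $\sqrt nA_n$ is the squared statistical curvature (Efron and Hinkley, 1978). In this sense Theorem~\ref{t:general} gives curvature a computational meaning.

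\section{Logistic regression}\label{sec:logistic}

Let $\psi(t)=\log(1+e^t)$. The pairs $(x_i,y_i)$ are independent, with $x_i\sim\N(0,I_d)$ and $y_i\mid x_i\sim\mathrm{Bernoulli}(\psi'(x_i^T\theta_0))$. The prior is flat and $|\theta_0|=r$ is fixed. A known covariance for the $x_i$ can be removed by a linear change of parameter. With $\xi\sim\N(0,1)$, put
\[
\kappa(r):=\frac{\{\E\,\psi''(r\xi)^2\}^{1/2}}{\E\,\psi''(r\xi)},\qquad m(\theta):=\E[\psi'''(x_1^T\theta)x_1].
\]

\begin{proposition}\label{p:logistic}
If $d^{3/2}(\log d)^{1/2}\ll n\ll d^2$, then Assumptions \ref{a:bvm}--\ref{a:inv} hold with
\[
s_n=\frac{\kappa(r)d}{\sqrt n},\qquad b_n=-\frac{\tr(M_n^2)}{2\sqrt n}\,M_nm(\hat\theta_n),\qquad \K_n=\spn(\theta_0,\hat\theta_n).
\]
Hence the threshold for directions is $\kappa(r)^2d^2/(4n)$.
\end{proposition}

The mode exists with probability tending to one, and the complementary event is ignored. The vector $b_n$ is the usual skewness correction of the mode (see Katsevich, 2023). The sampler need not know $r$, because replacing it by $|\hat\theta_n|$ changes $s_n$ by $O_P(d^{3/2}/n)=o_P(1)$.

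\section{Discussion}

In the regimes studied here, the cost of a gradient-free posterior draw is of order $d^2/n$. When it is counted in directions, its leading constant is known exactly. Observed and expected information are interchangeable for tuning RWM in fixed dimension, but here their difference determines the optimal cost.

The results concern one draw, and do not count the work of finding the mode. Someone who needs very many draws can learn $A_n$ once and reuse it. Computation inside the explored subspace is free when directions are counted, and the evaluation counts assume exact arithmetic.

Several questions remain open. We have obtained the phases $J\ge2$ only for the linear model. In those phases the number of evaluations is determined only up to a constant, and in logistic regression only up to a factor $2$. We have not treated the critical scales $n\asymp d^{1+1/J}$. Finally, a sampler may be able to exploit a design that is not rotationally invariant.

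\appendix

\section{Proofs}\label{sec:proofs}

We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of $n$. Three standard facts are used repeatedly.
\begin{itemize}
\item[(F1)] The singular values of a $p\times k$ standard Gaussian matrix, $p\ge k$, lie within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). In the model \eqref{e:linear} with $d\ll n$ and $d\to\infty$, this gives $\Prob(\|A\|\le3\delta)\to1$, where $\delta:=\sqrt{d/n}$.
\item[(F2)] For an $n\times k$ matrix $X_1$, put $B(X_1):=\sqrt{n/k}\,(I-X_1^TX_1/n)$. If $X_1$ is standard Gaussian and $1\ll k\ll n$, the empirical spectral law of $B(X_1)$ tends to $\sigma$ in probability (Bai and Yin, 1988). By (F1), $\|B(X_1)\|\le2+o_P(1)$.
\item[(F3)] $\|\N(0,\Sigma)-\N(0,I)\|_{\TV}\lesssim\|\Sigma-I\|_F$ (Devroye, Mehrabian and Reddad, 2018).
\end{itemize}
To prove that $\err_n\to1$, it suffices to find a data-dependent set whose posterior mass tends to $1$ in probability, and which contains $Z$ with probability tending to $0$.

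\subsection{The samplers}

\begin{proof}[Proof of Proposition \ref{p:sim}]
By passing to subsequences and conditioning on the data, we may take $A$ and the $m_j$ to be deterministic.

In the recursion \eqref{e:chain}, put $h_m=Ag_m$ and let $\Gamma$ be the Gram matrix of $h_1,\dots,h_L$. Each $\Gamma_{mm'}$ is a Gaussian quadratic form with standard deviation $\lesssim\|A^2\|_F=o(s)$. Its mean is $\tr\{A^2p_{mm'}(A)\}$ for a fixed polynomial with $p_{mm'}(0)=\mathbf 1\{m=m'\}$. Replacing each $\tr A^j$ by $m_j$ gives a matrix $\bar\Gamma$, known to the sampler, with
\begin{equation}\label{e:gram}
\Gamma-\bar\Gamma=o_P(s),\qquad\bar\Gamma=s^2(I+o(1)).
\end{equation}
At stage $l$, we use $\Gamma$ and $\bar\Gamma$ for the leading blocks of size $l-1$. We also put $t=(T_{lm})_{m<l}$ and $H=\spn(h_1,\dots,h_{l-1})$. Given $g_1,\dots,g_{l-1}$, the vector $g_l$ has two independent parts. Its projection on $H^\perp$ is standard Gaussian, and
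\[
(g_l^Th_m)_{m<l}\sim\N(-\Gamma t,\Gamma).
\]
By \eqref{e:gram}, the last law is within $o_P(1)$ of $\N(-\bar\Gamma t,\bar\Gamma)$ in total variation.

\emph{Part (a).} Let $N=\lfloor(1+\varepsilon)\|T\|^2s^2\rfloor$, and take as directions the columns of a $d\times N$ standard Gaussian matrix $G$. The Hessian of $a\mapsto U(Ga)$ at $0$ gives $G^TAG$. At stage $l$, the sampler draws $\eta\sim\N(-\bar\Gamma t,\bar\Gamma)$ and finds $v_l\in\R^N$ with
\begin{equation}\label{e:constraints}
|v_l|=1,\qquad v_l^Tv_m=0,\qquad v_l^TG^Th_m=\eta_m\qquad(m<l).
\end{equation}
It sets $g_l=Gv_l$. The vectors $G^Th_m=G^TAGv_m$ are available to it. It selects $v_l$ using only these vectors, the earlier $v_m$, $\eta$ and fresh randomness. If \eqref{e:constraints} has no solution, it returns $0$.

Reveal $Gv_1,G^Th_1,Gv_2,G^Th_2,\dots$ in this order. Each is a linear function of $G$ whose coefficients are determined by the past and by independent randomness. Hence, at each moment, the block of $G$ orthogonal to the $h_m$ and the $v_m$ already used is conditionally standard Gaussian. This is the conditioning technique of Bolthausen (2014). If $v_l$ exists, the projection of $g_l$ on $H^\perp$ is therefore standard Gaussian, independently of $\eta$. By induction, the law of $(g_1,\dots,g_l)$ is within $o(1)$ of that in \eqref{e:chain}, provided that \eqref{e:constraints} is solvable with probability tending to one. In particular, \eqref{e:gram} holds for the vectors constructed so far.

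We check solvability within the same induction. Let $w_m$ be the projection of $G^Th_m/(s\sqrt N)$ on $\spn(v_1,\dots,v_m)^\perp$. By \eqref{e:gram}, $h_m$ is a combination of the earlier $h_j$ with $o_P(1)$ coefficients, plus an orthogonal vector of length $s(1+o_P(1))$. So, up to a vector of length $o_P(1)$, $w_m$ is $N^{-1/2}$ times a fresh standard Gaussian vector in $\spn(v_1,\dots,v_m)^\perp$. Thus the $w_m$ are asymptotically orthonormal, and $v_j^Tw_m=0$ for $j\le m$. The last constraints in \eqref{e:constraints} read
\[
v_l^Tw_m=\frac{\eta_m}{s\sqrt N}=-\rho\,T_{lm}+o_P(1),\qquad\rho:=\lim\frac s{\sqrt N}.
\]
The Gram matrix prescribed for $(v_1,\dots,v_l,w_1,\dots,w_{l-1})$ therefore tends to a principal submatrix of
\[
\begin{pmatrix}I&-\rho T\\-\rho T^T&I\end{pmatrix}.
\]
This matrix is positive definite because $\rho\|T\|<1$. Since $N>2L$ eventually, $v_l$ exists with probability tending to one. The sampler returns $\sum_l\alpha_lg_l$, and \eqref{e:q} proves (a).

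\emph{Part (b).} If $t=0$, draw $g_l$ from $\N(0,I)$. Otherwise put $y=\sum_mt_mg_m$ and $h=Ay$. Draw a new standard Gaussian matrix $G_l$ with $N_l=\lceil(1+\varepsilon/2)|t|^2s^2\rceil$ columns, and draw $\eta\sim\N(-t^T\bar\Gamma t,\,t^T\bar\Gamma t)$. Choose $v$ uniformly among the unit vectors with $v^TG_l^Th=\eta$, and set $g_l=G_lv$. This is possible with probability tending to one, since
\[
|\eta|/|G_l^Th|\to(1+\varepsilon/2)^{-1/2}.
\]
The projection of $g_l$ on $h^\perp$ is standard Gaussian. As before, the conditional law of $g_l$ is within $o_P(1)$ of $\N(-h,I)$.

This stage needs only $x^TAy$ for the columns $x$ of $G_l$. Since $U$ is $C^2$ and $\nabla U(0)=0$,
\[
\lambda^{-3}\{U(\lambda y+\lambda^2x)-U(\lambda y)\}\to x^T(I+A)y\qquad(\lambda\downarrow0),
\]
locally uniformly in $(x,y)$. These quotients cost $N_l+1$ evaluations, so the total is within the budget for large $n$. For fixed $n$, the uniform choice of $v$ can be realized as an almost surely continuous function of $G_l^Th$, by projecting and normalizing an independent Gaussian vector. The output computed from the quotients then converges almost surely to the exact output as $\lambda\downarrow0$. Add independent $\N(0,d^{-2}I)$ noise to both. The convergence now holds in expected total variation, so we can choose $\lambda=\lambda_n$ to make this error $o(1)$. Finally, $d\to\infty$, and by (F3) the noise changes $\N(0,q(A))$ by $o(1)$.
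\end{proof}

\begin{proof}[Proof of Proposition \ref{p:moment}]
Let $\Lambda_0$ be the adjacency matrix of the path $1,2,3,\dots$, whose spectral measure at $e_1$ is $\sigma$. Put $\Lambda_\beta=\Lambda_0+\beta e_1e_1^T$. For small $x\ne0$, the Schur complement formula gives
\[
e_1^T(x+x^{-1}-\Lambda_\beta)^{-1}e_1=\frac{x}{1-\beta x}.
\]
Comparing with the generating function of the $Q_j$ yields
\begin{equation}\label{e:jacobi}
\cL_\beta(P)=e_1^TP(\Lambda_\beta)e_1 .
\end{equation}
As $p$ ranges over the polynomials of degree less than $m$, the vector $v=p(\Lambda_\beta)e_1$ ranges bijectively over $\spn(e_1,\dots,e_m)$. We use Luk\'acs's description of the polynomials of degree at most $J$ that are non-negative on $[-2,2]$ (Szeg\H o, 1975, Theorem 1.21.1).

If $J=2m-1$, these are the sums of terms $(2\pm y)p(y)^2$ with $\deg p<m$. The value of $\cL_\beta$ on such a term is $v^T(2\pm\Lambda_\beta)v$. The form with the plus sign is positive definite. The inverse of the leading $m\times m$ block of $2-\Lambda_0$ has first entry $m/(m+1)$. So the form with the minus sign is positive definite if $\beta<(m+1)/m$, and takes a negative value if $\beta>(m+1)/m$.

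If $J=2m$, they are the sums of squares and of terms $(4-y^2)p(y)^2$ with $\deg p<m$. By \eqref{e:jacobi}, $\cL_\beta$ is positive on non-zero squares. With $v_0:=\beta v_1$, its value on a term of the second kind is
\[
4|v|^2-\sum_{i\ge1}(v_{i-1}+v_{i+1})^2=\sum_{i\ge1}(v_{i-1}-v_{i+1})^2-2(\beta^2-1)v_1^2 .
\]
This is positive if $v_1=0$ and $v\ne0$. If $v_1=1$, the even coordinates pass from $\beta$ to $0$ in $\lfloor m/2\rfloor+1$ steps, and the odd coordinates pass from $1$ to $0$ in $\lceil m/2\rceil$ steps. Equal steps are best, so the minimum is
\[
\frac{\beta^2}{\lfloor m/2\rfloor+1}+\frac1{\lceil m/2\rceil}-2(\beta^2-1).
\]
For both parities of $m$, this has the sign of $(m+2)/m-\beta^2$.

The critical values of $\beta^{-2}$ are those in \eqref{e:cJ}, which proves (ii). If $\beta^{-2}>c_J$, we have shown that $\cL_\beta$ is strictly positive on the non-zero polynomials of degree at most $J$ that are non-negative on $[-2,2]$. It is thus interior to the dual of the cone of these polynomials. By the bipolar theorem, that dual is the closure of the convex cone of functionals $P\mapsto\int P\sum_ip_i^2\,\dd\sigma$, with finitely many polynomials $p_i$. In finite dimension, a convex set contains the interior of its closure. Hence there are $p_i$ with
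\[
\sum_i\int Q_jp_i^2\,\dd\sigma=\beta^j,\qquad0\le j\le J.
\]

For one polynomial $p=\sum_l\alpha_lQ_{l-1}$, take $T_{lm}=\beta^{-1}\mathbf 1\{m=l-1\}$. Put $x=-a/\beta$. The product formula $Q_{l-1}Q_{l'-1}=\sum_{m=1}^{\min(l,l')}Q_{l+l'-2m}$ gives
\[
q(a)=\sum_m\Big(\sum_{l\ge m}\alpha_lx^{l-m}\Big)^2=\sum_jx^j\int Q_jp^2\,\dd\sigma .
\]
For several $p_i$, take $T$ block diagonal and concatenate the vectors $\alpha$. The polynomials $q$ add, and their sum is $\sum_{j\le J}(-a)^j+O(a^{J+1})$. This proves (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ellipsoid}]
Fix data with $\|A\|\le3\delta$. Let $f\propto e^{-z^TAz/2}$ be the density of $\pi_n$ with respect to $\N(0,I)$, and let $F(G)$ be the average of $f(Ga)$ over the sphere. If $a$ is uniform and independent of $G$, then $Ga$ is standard Gaussian and independent of $(a,G_\perp)$, where $G_\perp=G(I-aa^T)$. The output therefore has density
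\[
\varrho(z)=\E\big[1/F(za^T+G_\perp)\big]
\]
with respect to $\pi_n$. Let $\langle\cdot\rangle$ denote expectation under the sampler's law of $a$ given $G$, and put $S=\langle aa^T\rangle$. We may differentiate under the expectation, since $\|A\|$ is small, and obtain $\nabla\log\varrho(Z)=\E[AGSa\mid Z]$ under the sampler's law. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality give
\begin{equation}\label{e:fisher}
\|\mathrm{Law}(Z\mid\text{data})-\pi_n\|_{\TV}^2\lesssim\delta^2\,\E\big[\|G\|^2\|S\|^2\mid\text{data}\big].
\end{equation}

Work in an eigenbasis of $K=G^TAG/N$, with eigenvalues $k_1\le\dots\le k_N$. The density of $a$ is proportional to $\exp(-N\sum_jk_ja_j^2/2)$, so $S$ is diagonal. Let $\phi=e^{\lambda Na_1^2/2}$ with $\lambda\ge0$. Integrating $a_1a_j\phi$ by parts along the rotation $a_j\partial_1-a_1\partial_j$ gives
\[
N(k_j-k_1+\lambda)\langle\phi a_1^2a_j^2\rangle=\langle\phi(a_1^2-a_j^2)\rangle,\qquad j\ge2.
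\]
For $\lambda=0$ this shows that $\|S\|=\langle a_1^2\rangle$. For $\lambda>0$, dividing and summing over $j$ gives
\[
\langle\phi a_1^2\rangle\ge\Theta\,\langle\phi a_1^2\rangle-\frac{\langle\phi\rangle}{N\lambda},\qquad\Theta:=\frac1N\sum_{j\ge2}\frac1{k_j-k_1+\lambda}.
\]
As $\phi$ increases with $a_1^2$, we have $\langle a_1^2\rangle\le\langle\phi a_1^2\rangle/\langle\phi\rangle$. Hence $\|S\|\le\{N\lambda(\Theta-1)\}^{-1}$ whenever $\Theta>1$.

Now average over the data as well, and put $\beta=c^{-1/2}<1$. Write $G=V(G^TG)^{1/2}$ with $V^TV=I$. Then $XV$ is standard Gaussian and
\[
K=-\frac d{\sqrt{nN}}\,(G^TG/d)^{1/2}B(XV)(G^TG/d)^{1/2}.
\]
Since $\int(y+2)^{-1}\dd\sigma=1$, we can fix $\lambda>0$ with $\int\{\beta(y+2)+3\lambda\}^{-1}\dd\sigma>1$. By (F1), outside an event of probability exponentially small in $N$, we have $k_1\ge-2\beta-\lambda$ and $k_j\le\beta y_j+\lambda$. Here $y_j=2(\varsigma_j-\sqrt n)/\sqrt N$, and $\varsigma_1\le\dots\le\varsigma_N$ are the singular values of $XV$. The empirical law of the $y_j$ tends to $\sigma$ by (F2). The average of a bounded Lipschitz function of the $y_j$ is $O(1/N)$-Lipschitz in $XV$, so Gaussian concentration applies to it. Thus $\Theta-1$ is bounded below by a positive constant outside an exponentially small event. Since $\|S\|\le1$ always, the expectation of the right side of \eqref{e:fisher} is $\lesssim\delta^2d/N^2\to0$.
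\end{proof}

\subsection{The lower bounds and the theorems}

The first lemma removes adaptivity. Arguments of this kind are used by Braverman et al.\ (2020) and Chewi et al.\ (2023) for matrix--vector queries.

\begin{lemma}\label{l:adapt}
Let the law of $U$ be invariant under the orthogonal maps fixing a subspace $\K$. Let $e_1,e_2,\dots$ be an orthonormal basis of $\K^\perp$, and put $\K^j=\K+\spn(e_1,\dots,e_j)$. Consider a sampler with $N<\dim\K^\perp$ directions and output $Z$. There is a random orthogonal $O$ fixing $\K$ such that:
\begin{itemize}
\item $U'=U\circ O$ has the law of $U$ and is independent of the seed;
\item $O^TZ$ lies in $\K^{N+1}$ and is a function of the seed and of the restriction of $U'$ to $\K^{N+1}$.
\end{itemize}
If the sampler uses $N$ evaluations, then $O^TZ$ is obtained from $N$ adaptive evaluations of $U'$ in $\K^{N+1}$.
\end{lemma}

\begin{proof}
Fix the seed, and put $v_{N+1}=Z$ and $O_0=I$. Define $O_j=O_{j-1}R_j$, where the orthogonal map $R_j$ fixes $\K^{j-1}$ and is chosen measurably so that $O_j^Tv_j\in\K^j$. The restriction of $U\circ O_{j-1}$ to $\K^{j-1}$ is unchanged by later rotations. By induction it determines the first $j-1$ answers, and hence $v_j$ and $R_j$. Suppose that $U\circ O_{j-1}$ has the law of $U$. Given this restriction, its law is invariant under the maps fixing $\K^{j-1}$. So $U\circ O_j$ also has the law of $U$. Take $O=O_{N+1}$, and note that $U(v_j)=U'(O_j^Tv_j)$.
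\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
\emph{Upper bounds.} Assumption~\ref{a:disc} gives $\tr A^2=s^2+o_P(s)$, and $|\tr A^j|\le\|A\|^{j-2}\|A\|_F^2=o_P(s)$ for $j\ge3$. Apply Proposition~\ref{p:sim} with \eqref{e:T1} or \eqref{e:T2} and a large fixed $L$, and add $b_n$ to the output. By (F3), condition \eqref{e:order} implies
\begin{equation}\label{e:bias}
\|\N(0,q(A))-\N(0,(I+A)^{-1})\|_{\TV}\lesssim\|A\|^J\|A\|_F
\end{equation}
when $\|A\|\le1/2$. For $J=1$ the right side tends to $0$ in probability. Assumption~\ref{a:bvm} concludes.

\emph{Lower bound.} Let $G$ be a $p\times k$ matrix, and let $g\in\R^p$, $h\in\R^k$ and $g_0\in\R$, all independent and standard Gaussian. For any non-empty cone $E\subset\R^p\setminus\{0\}$,
\begin{equation}\label{e:gordon}
\Prob(\text{the range of }G\text{ meets }E)\le2\,\Prob(\dist(g,E)\le|h|).
\end{equation}
To see this, compare $v^TGa+g_0$ with $v^Tg+h^Ta$, for unit vectors $a$ and $v$. Their covariances differ by $(1-a^Ta')(1-v^Tv')$, which is non-negative and vanishes when $a=a'$. Subtract $v^Ty$ from both, maximize over $v$, and minimize over $a$ and $y\in E$. The min--max comparison theorem of Gordon (1985) shows that $\inf_a\dist(Ga,E)+g_0$ is stochastically larger than $\dist(g,E)-|h|$. Since $\Prob(g_0\le0)=1/2$, \eqref{e:gordon} follows.

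Let $N\le(1-\varepsilon)s^2/4$, let $\Pi$ project on $\K^\perp$, and put $p=\dim\K^\perp$. Assumption~\ref{a:disc} and $\|A\|_F^2\le d\|A\|^2$ imply $s^2=o(p)$. On $\K^\perp$, let $D=I-\Pi(I+A)^{-1}\Pi$ and $D_0=D-(\tr D/p)I$. Since $\dim\K$ is bounded and $\|A^2\|_F=o_P(1)$, we have $\|D-A\|_F=o_P(1)$, with $D$ extended by zero. Assumption~\ref{a:disc} then gives $\|D_0\|_F/s\to1$ and $\|D_0\|\to0$. Define
\[
E=\big\{y\in\K^\perp\setminus\{0\}:\ y^TD_0y\le-(1-\varepsilon/4)s^2|y|^2/p\big\}.
\]
Under $\N(b,(I+A)^{-1})$, the vector $y=\Pi z$ is $\N(0,I-D)$. Hence $|y|^2/p\to1$, and $y^TD_0y$ has mean $-\|D_0\|_F^2$ and standard deviation $O(s)$. By Assumption~\ref{a:bvm}, $\pi_n(\Pi z\in E)\to1$.

The cone $E$ rotates with $U$. Condition on $\hat\theta_n$, apply Lemma~\ref{l:adapt}, and then apply an independent uniform rotation of $\K^\perp$. This bounds $\Prob(\Pi Z\in E)$ by the probability that $E$ meets an independent uniform subspace of dimension $k=N+1$. We use \eqref{e:gordon}, in which $2|h|\le(1-\varepsilon/2)s+O_P(1)$. Uniformly over $|y-g|\le|h|+1$, we have $|y|^2/p\to1$ and
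\[
y^TD_0y\ge g^TD_0g-2(|h|+1)|D_0g|-(|h|+1)^2\|D_0\|\ge-(1-\varepsilon/2)s^2-o_P(s^2),
\]
because $g^TD_0g=O_P(s)$ and $|D_0g|/s\to1$. With probability tending to one, no such $y$ lies in $E$. Thus $\Prob(\Pi Z\in E)\to0$.
\end{proof}

The next lemma is the main step for Theorem~\ref{t:linear}. Let $X=(X_1,X_2)$, where $X_1$ has $k$ columns, and let $u$ be a unit vector supported on the first $k$ coordinates. Let $X_2$ be standard Gaussian and independent of $(X_1,u)$. We consider two cases.
\begin{itemize}
\item[(A)] $X_1$ is standard Gaussian, and $u$ may depend on it arbitrarily.
\item[(B)] $u=e_1$, and $X_1$ is a standard Gaussian matrix whose first column has been rescaled to have an independent $\chi^2_{n-d+1}$ squared length.
\end{itemize}

\begin{lemma}\label{l:recover}
Let $d\ll n\ll d^{1+1/J}$ and $k\asymp d^2/n$. Put $W=X^TX/n$ and $B=B(X_1)$. There are functions $\hat\mu_0,\dots,\hat\mu_J$ of $(u,W)$, invariant under $(u,W)\mapsto(Ou,OWO^T)$ for orthogonal $O$, such that in both cases
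\[
\hat\mu_j(u,W)-u^TB^ju\to0\quad\text{in probability},\qquad0\le j\le J.
\]
\end{lemma}

\begin{proof}
Put $\tau=\sqrt{k/d}\asymp\delta$, so that $\tau\to0$ and $\tau^J\sqrt d\to\infty$. In case (B), the rescaling factor tends to $1$ and the squared length of the first column changes by $-d+O_P(\sqrt n)$. So, with $B_0$ the matrix before rescaling,
\begin{equation}\label{e:spike}
\Big\|B-B_0-\frac d{\sqrt{nk}}\,e_1e_1^T\Big\|=o_P(1).
\end{equation}
In particular, $\|B\|=O_P(1)$ in both cases.

Fix $\zeta\in\{3\mathrm i,6\mathrm i,\dots,3(J+1)\mathrm i\}$ and put
\[
z=1+\delta\zeta,\qquad S_i=X_iX_i^T/n,\qquad R=(S_1+S_2-z)^{-1},\qquad\gamma=\{d-k-\tr(S_2R)\}/n .
\]
Then $\|R\|\le1/(3\delta)$. Let $\bar\gamma$ be the mean of $\gamma$ in case (A), and define the deterministic numbers $\omega=z-\bar\gamma$ and $w=(\omega-1)/\delta$. Since $\operatorname{Im}\tr(S_2R)\ge0$ and $\E\tr S_2\le d$,
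\begin{equation}\label{e:w}
\operatorname{Im}\omega\ge3\delta,\qquad|w-\zeta|\le\delta+1/3 .
\end{equation}

The gradient of $\tr(S_2R)$ with respect to $X$ has Frobenius norm at most $2n^{-1}(\|R\|+\|R\|^2\|S_2\|)\|X\|_F$. Its root mean square is $\lesssim n^{-1}\delta^{-2}\sqrt{nd}=1/\delta$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{e:gamma}
\E|\gamma-\bar\gamma|\lesssim1/(n\delta)
\end{equation}
in case (A). Rescaling one column changes $R$ by a matrix of rank at most one and norm at most $1/\delta$. So \eqref{e:gamma} also holds in case (B), with the same $\bar\gamma$.

Let $\E'$ denote expectation over $X_2$. Gaussian integration by parts in each column of $X_2$ gives $\E'[S_2R]=\E'[\gamma R]-n^{-1}\E'[RS_2R]$. Therefore
\[
(S_1-\omega)\,\E'R=I-\E'[(\gamma-\bar\gamma)R]+n^{-1}\E'[RS_2R].
\]
The last two terms have expected operator norm $\lesssim1/(n\delta^2)=1/d$. By \eqref{e:w},
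\[
\delta\,\|\E'R-(S_1-\omega)^{-1}\|=O_P(1/d).
\]
The vector $x=Xu/\sqrt n$ depends only on $(X_1,u)$, and $|x|=O_P(1)$. The gradient of $x^TRx$ with respect to $X_2$ has Frobenius norm at most $2n^{-1}|x|^2\|R\|^2\|X_2\|$. The Poincar\'e inequality, conditionally on $(X_1,u)$, now yields
\[
\delta\,x^TRx=\delta\,x^T(S_1-\omega)^{-1}x+O_P(d^{-1/2}).
\]
On the left, $x^TRx=u^TW(W-z)^{-1}u$ is an invariant function of $(u,W)$. On the right, $X_1^TX_1/n=I-\delta\tau B$ gives
\[
x^T(S_1-\omega)^{-1}x=1-\frac\omega\delta\,u^T(w+\tau B)^{-1}u .
\]
Expanding the last inverse, we obtain
\[
\frac\delta\omega\big\{1-u^TW(W-z)^{-1}u\big\}=\sum_{j=0}^J\frac{(-\tau)^j\,u^TB^ju}{w^{j+1}}+O_P(\tau^{J+1}+d^{-1/2}).
\]
The remainder is $o_P(\tau^J)$. By \eqref{e:w}, the $J+1$ values of $w$ are bounded, and are separated from each other and from $0$. So the matrix $(w^{-j-1})$ has a bounded inverse. Solve the $J+1$ equations without their remainders, and divide the $j$th unknown by $(-\tau)^j$. This defines $\hat\mu_j$.
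\end{proof}

\begin{proof}[Proof of Theorem \ref{t:linear}]
\emph{Upper bounds.} Put $s=d/\sqrt n$. We have $\E\tr A=0$ and $\E\tr A^2=d(d+1)/n$. The gradient of $\tr A^j$ in $X$ is $2jXA^{j-1}/n$, so (F1) and the Poincar\'e inequality give $\tr A^j-\E\tr A^j=O_P(\delta^j)$. Proposition~\ref{p:sim} thus applies with $m_j=\E\tr A^j$.

In (i), use $T$ and $\alpha$ from Proposition~\ref{p:moment}(i), with $\beta^{-2}$ slightly above $c_J$. The error \eqref{e:bias} is $O_P(\delta^{J+1}\sqrt d)$, which vanishes because $n\gg d^{1+1/(J+1)}$. One fixed choice of $\beta$ and part (b) of Proposition~\ref{p:sim} give the bound on evaluations. The upper bound in (ii) is Proposition~\ref{p:ellipsoid}. That in (iii) follows from \eqref{e:T2} and \eqref{e:bias}.

\emph{Removing the input.} Given $X$, the vector $\mu=\sqrt n(\hat\theta_n-\theta_0)$ is $\N(0,W^{-1})$. So, given $\mu$, the matrix $W$ is Wishart with $n+1$ degrees of freedom and scale $(nI+\mu\mu^T)^{-1}$. Its Schur complement $\tilde W$ on $\mu^\perp$ is Wishart with $n$ degrees of freedom and scale $I/n$, and is independent of $W\mu$. With $\Pi$ the projection on $\mu^\perp$,
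\[
2\{U(z)-U(0)\}=(\Pi z)^T\tilde W\,\Pi z+\frac{(z^TW\mu)^2}{\mu^TW\mu},
\]
and $\Pi z$ has posterior law $\N(0,\tilde W^{-1})$. The constant $U(0)$ depends only on the residual sum of squares, which is independent of $(X,\mu)$. We may therefore absorb $\mu$, $W\mu$ and $U(0)$ into the seed and project all queries. This leaves the same problem in dimension $d-1$, for a sampler with no input. We rename $d-1$ as $d$ and $\tilde W$ as $W$, which does not affect the asymptotics.

\emph{The two laws to be distinguished.} Let $k=N+1$. All test sets below exclude $0$, so we may assume $Z\ne0$. By Lemma~\ref{l:adapt} with $\K=\{0\}$, the pair $(Z/|Z|,W)$ is distributed, up to a rotation, as in case (A).

For a posterior draw $z$, the direction $u=z/|z|$ has density $(\det W)^{1/2}(u^TWu)^{-d/2}$ with respect to the uniform law. Rotating $u$ to $e_1$ therefore tilts the Wishart law by $(\det W)^{1/2}W_{11}^{-d/2}$. Under the Wishart law, the Cholesky factor of $nW$ has independent entries, with $i$th squared diagonal entry $\chi^2_{n-i+1}$. The tilt changes the first of these to $\chi^2_{n-d+1}$ and the others to $\chi^2_{n-i+2}$. The squared Hellinger distance between $\chi^2_m$ and $\chi^2_{m+1}$ is $O(1/m)$, and $d\ll n$. So the tilted law is within $o(1)$ of case (B) in total variation.

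\emph{Lower bounds in (i) and (ii).} Let $d\ll n\ll d^{1+1/J}$. By adding directions, we may assume that $kn/d^2\to\beta^{-2}\in(0,c_J)$. Let $P(y)=\sum_{j\le J}p_jy^j$ be given by Proposition~\ref{p:moment}(ii).

In case (A), (F2) gives $u^TP(B)u\ge-o_P(1)$. In case (B), rotational invariance and (F2) give $e_1^TB_0^je_1\to e_1^T\Lambda_0^je_1$ for every $j$. Expanding the powers of $B_0+\beta e_1e_1^T$, and using \eqref{e:spike} and \eqref{e:jacobi}, we get $u^TP(B)u\to\cL_\beta(P)<0$. By Lemma~\ref{l:recover}, the set
\[
\Big\{z\ne0:\ \sum_{j\le J}p_j\,\hat\mu_j(z/|z|,W)\le\tfrac12\cL_\beta(P)\Big\}
\]
has posterior mass tending to $1$, and contains $Z$ with probability tending to $0$. This proves (i). Under the hypothesis of (ii), the argument applies to every $J$, and $c_J\to1$.

\emph{Lower bound in (iii).} Let $N=\lfloor(1-\varepsilon)s^2/2\rfloor$, so that $k^3/n\to0$. Then $\sqrt n(X_1^TX_1/n-I)$ is within $o(1)$ in total variation of a symmetric matrix $Y$ with independent centred Gaussian entries, of variance $1$ off the diagonal and $2$ on it (Jiang and Li, 2015; Bubeck et al., 2016). The matrix $Y/\sqrt2$ is standard Gaussian for the Frobenius inner product.

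By Lemma~\ref{l:adapt}, $u$ is chosen after $N$ adaptive linear measurements of $Y$. Orthonormalize them successively. The measured component of $Y$ has norm at most $\sqrt{2N}+O_P(1)$. The remaining component is conditionally centred Gaussian, and its inner product with $uu^T$ has variance at most $2$. Hence the output satisfies
\[
\sqrt n\,(u^TWu-1)\ge-\sqrt{1-\varepsilon}\;s-O_P(1).
\]
For a posterior draw, $nu^TWu$ is $\chi^2_{n-d+1}$, so the same statistic is $-s+O_P(1)$. Since $s\to\infty$, this separates the two laws.
\end{proof}

\subsection{Logistic regression}

\begin{proof}[Proof of Proposition \ref{p:logistic}]
Let $X$ have rows $x_i^T$, and put $H(\theta)=n^{-1}\sum_i\psi''(x_i^T\theta)x_ix_i^T$. Note that $s\delta\asymp\sqrt d\,\delta^2\to0$. With probability tending to one, $\|X\|\le2\sqrt n$ and $\max_i|x_i|^2\le2d$. The matrix $\I(\theta)$ is $\E\psi''(x_1^T\theta)\,I$ plus a multiple of $\theta\theta^T$. It is Lipschitz in operator norm, and its eigenvalues are bounded above and below on bounded sets. The vector $m(\theta)$ is bounded, Lipschitz and parallel to $\theta$.

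\emph{Step 1: two uniform Hessian estimates.} Fix $C$, and let $\Delta=\theta-\theta_0$ satisfy $|\Delta|\le C\delta$. Put $\omega_i=\psi''(x_i^T\theta)-\psi''(x_i^T\theta_0)$. Then $|\omega_i|\le\min(1,|x_i^T\Delta|)$, so $|\omega|\lesssim\sqrt d$.

By (F1) and a union bound over sets of rows, the following holds with probability tending to one. For all unit $v$ and all $j\ge d$, the $j$ largest values of $(x_i^Tv)^2$ have sum $\lesssim j\log(en/j)$. In particular, the $j$th largest is $\lesssim\log(en/j)$. Separating the $d$ largest and applying the Cauchy--Schwarz inequality to the rest,
\[
\sum_i|\omega_i|(x_i^Tv)^2\lesssim d\log(en/d)+|\omega|\Big\{\sum_{j\le n}\log^2(en/j)\Big\}^{1/2}\lesssim\sqrt{nd}.
\]
The sub-Gaussian covariance bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40) gives $\|H(\theta_0)-\I(\theta_0)\|=O_P(\delta)$. Hence
\begin{equation}\label{e:op}
\sup_{|\Delta|\le C\delta}\|H(\theta)-\I(\theta_0)\|=O_P(\delta).
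\end{equation}
The average score at $\theta_0$ has norm $O_P(\delta)$. By \eqref{e:op} and convexity, $\hat\theta_n$ exists with probability tending to one, and $|\hat\theta_n-\theta_0|=O_P(\delta)$.

Next write $H(\theta)-H(\theta_0)=n^{-1}\sum_i\omega_iY_i+\bar\omega I$, with $Y_i=x_ix_i^T-I$ and $\bar\omega=n^{-1}\sum_i\omega_i$. As vectors in $\R^{d^2}$, the $Y_i$ have second-moment matrix at most $2I$, and length at most $3d$ when $|x_i|^2\le2d$. The matrix Chernoff inequality (Tropp, 2012), applied after truncation, gives $\|\sum_iY_i\otimes Y_i\|=O_P(n+d^2\log d)$. So, uniformly in $\theta$,
\[
\Big\|n^{-1}\sum_i\omega_iY_i\Big\|_F=O_P\big(d^{3/2}(\log d)^{1/2}/n\big)=o_P(1).
\]
Let $\hat m(\theta)=n^{-1}\sum_i\psi'''(x_i^T\theta)x_i$. A variance calculation gives $|\hat m(\theta_0)-m(\theta_0)|=O_P(\delta)$, and Taylor's formula then gives $\bar\omega=m(\theta_0)^T\Delta+O_P(\delta^2)$. Therefore
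\begin{equation}\label{e:frob}
\sup_{|\Delta|\le C\delta}\big\|H(\theta)-H(\theta_0)-\{m(\theta_0)^T\Delta\}I\big\|_F=o_P(1).
\end{equation}
The same holds with $\I$ in place of $H$, since $\|\E[\omega_1Y_1]\|_F^2\le2\E\omega_1^2\lesssim\delta^2$.

\emph{Step 2: Assumption \ref{a:disc}.} We have $A=M\{H(\hat\theta_n)-\I(\hat\theta_n)\}M$, so $\|A\|=O_P(\delta)$ by \eqref{e:op}. Put $D=H(\theta_0)-\I(\theta_0)$ and $a_0=\E\psi''(r\xi)$. The matrix $D$ is an average of independent centred matrices $D_i$, with
\[
\E\|D_1\|_F^2=d^2\,\E\psi''(r\xi)^2+O(d),\qquad\E\|D_1\|_F^4\lesssim d^4,\qquad\E\{\tr(D_1D_2)\}^2\lesssim d^2.
\]
Thus $\|D\|_F^2$ has mean $a_0^2s^2+O(\delta^2)$ and variance $\lesssim d^4/n^3+d^2/n^2\to0$. Also $\tr D=O_P(s)$.

By \eqref{e:frob}, $\|A-MDM\|_F=o_P(1)$. The matrix $M$ is $a_0^{-1/2}I$, plus a bounded matrix of rank at most one, plus a matrix of norm $O_P(\delta)$. Hence
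\[
\|MDM-D/a_0\|_F=O_P(\|D\|+\delta\|D\|_F)=o_P(1).
\]
It follows that $\|A\|_F-s\to0$ and $\tr A=O_P(s)+o_P(\sqrt d)$. This proves Assumption~\ref{a:disc}.

\emph{Step 3: Assumption \ref{a:bvm}.} Normalize $U(0)=0$. Let $\mathbb B=\{|z|\le3\sqrt d\}$, $\nu=\N(b,(I+A)^{-1})$ and $F(z)=\nabla U(z)-(I+A)z$. The map $F$ is globally $O_P(1)$-Lipschitz and $F(0)=0$. Since $|b|=O_P(s)=o_P(\sqrt d)$, the complement of $\mathbb B$ contributes an exponentially small amount to all Gaussian expectations below. By \eqref{e:op} and \eqref{e:frob}, uniformly on $\mathbb B$,
\[
\|\nabla F(z)\|=O_P(\delta),\qquad\|\nabla F(z)\|_F\lesssim\delta\,|m(\theta_0)^TMz|+o_P(1).
\]
So the restrictions of $\pi_n$ and $\nu$ to $\mathbb B$ are uniformly strongly log-concave. They satisfy Poincar\'e and logarithmic Sobolev inequalities with bounded constants (Bakry, Gentil and Ledoux, 2014). By the Poincar\'e inequality, the sum of the variances of the coordinates of $F$ under the restriction of $\nu$ is $\lesssim\delta^2(1+|b|^2)+o_P(1)=o_P(1)$.

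We now compute the mean of $F$. Let $g\sim\N(0,I)$. The distance between $b+(I+A)^{-1/2}g$ and $g$ has root mean square $O_P(s)$, so $|\E_\nu F-\E_gF(g)|=O_P(\delta s)+o_P(1)$. By the heat equation,
\[
\E_gF(g)=\frac12\int_0^1\E_g\Big[n^{-3/2}\sum_i\psi'''(x_i^T\theta_t)\,|Mx_i|^2Mx_i\Big]\dd t,\qquad\theta_t=\hat\theta_n+\sqrt{t/n}\,Mg .
\]
The matrix $M^2$ is a bounded multiple of $I$ plus a bounded matrix of rank at most one. Also $\sum_i(|x_i|^2-d)^2=O_P(nd)$, and $\sum_i(x_i^Tv)^4\lesssim nd$ for all unit $v$. Hence $\sum_i(|Mx_i|^2-\tr M^2)^2=O_P(nd)$. Replacing $|Mx_i|^2$ by $\tr M^2$ therefore changes the integrand by $O_P(n^{-3/2}\|X\|\sqrt{nd})=O_P(\delta)$. What remains is $n^{-1/2}\tr(M^2)M\hat m(\theta_t)$. Since $\hat m$ is globally $O_P(1)$-Lipschitz, $\E_g|\hat m(\theta_t)-m(\hat\theta_n)|=O_P(\delta)$. Thus $|\E_gF(g)+b|=O_P(\delta s)$.

We have $\nabla\log(\nu/\pi_n)=F+(I+A)b$ and $|Ab|=O_P(\delta s)$. By the preceding bounds, this vector field has vanishing mean square under the restriction of $\nu$. The logarithmic Sobolev inequality and Pinsker's inequality show that the two normalized restrictions are within $o_P(1)$ in total variation.

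It remains to bound $\pi_n(\mathbb B^c)$. Convexity gives $U(z/2)\le U(z)/2$, so $\E_{\pi_n}e^{U/2}\le2^d$. With probability tending to one, $\nabla^2U\succeq I/2$ on $\mathbb B$, and convexity then gives $U\ge9d/4$ outside $\mathbb B$. Hence $\pi_n(\mathbb B^c)\le2^de^{-9d/8}\to0$.

\emph{Step 4: Assumption \ref{a:inv}.} Applying an orthogonal map $O$ that fixes $\theta_0$ to all the $x_i$ preserves the law of the data and sends $\hat\theta_n$ to $O\hat\theta_n$. Given $\hat\theta_n$, the law of the data is therefore invariant under the maps that fix $\K_n$. Such a map commutes with $M$ and sends $U$ to $U\circ O^T$. Finally, $b_n$ is parallel to $\hat\theta_n$, so $b_n\in\K_n$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Andrieu, C., Lee, A., Power, S. and Wang, A.~Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34.
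\item Bai, Z.~D. and Yin, Y.~Q. (1988). Convergence to the semicircle law. \emph{Ann. Probab.} 16.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37.
\item Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325.
\item Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. \emph{Conference on Learning Theory}.
\item Bubeck, S., Ding, J., Eldan, R. and R\'acz, M.~Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49.
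\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.
\item Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
\item Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1. North-Holland.
\item Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\item Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
\item Efron, B. and Hinkley, D.~V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. \emph{Biometrika} 65.
\item F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer.
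\item Gopi, S., Lee, Y.~T. and Liu, D. (2022). Private convex optimization via exponential mechanism. \emph{Conference on Learning Theory}.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.
\item Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28.
\item Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.
\item Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\item Murray, I., Adams, R.~P. and MacKay, D.~J.~C. (2010). Elliptical slice sampling. \emph{AISTATS}.
\item OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
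\item Pozza, F. and Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.
\item Roberts, G.~O., Gelman, A. and Gilks, W.~R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7.
\item Schmon, S.~M. and Gagnon, P. (2022). Optimal scaling of random-walk Metropolis algorithms using Bayesian large-sample asymptotics. \emph{Stat. Comput.} 32. arXiv:2104.06384.
\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\item Yang, J., Roberts, G.~O. and Rosenthal, J.~S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. \emph{Stochastic Process. Appl.} 130.
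\end{list}

\end{document}
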